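# THE SAMPLE COMPLEXITY OF EXPLORING WITH STRUCTURED GAUSSIAN POSTERIORS IN LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A structured posterior can predict well while misplacing its uncertainty. We determine what this costs when the uncertainty is used to collect data, in the linear-Gaussian model of a linearized adapter. The learner draws a Gaussian sample around the exact posterior mean and acts greedily on it. The sampling covariance may depend on the whole history, but must belong to a given family. In fixed dimension $m$, for every family closed under rescaling and under adding multiples of the identity, the minimax number of observations needed to find an $\varepsilon$-optimal action is $\varepsilon^{-2}e^{G(\varepsilon^{-2})}$ up to logarithms. Here $G(n)$ is the worst reverse-KL gap of the *inverse* family on a posterior with one informed direction of strength $n$. For the standard families the rate is $\varepsilon^{-(r+1)}$ with an explicit integer $r$. Mean field in fixed coordinates has $r=m$, a rank-$k$ precision correction gives $r=m-k$, and a rank-one covariance correction gives $r=1$. For these three families, the minimax regret over $T$ rounds is $T^{r/(r+1)}$ up to a logarithm. We also compute $r$ for layerwise and Kronecker families, and characterize the families with which mutual-information acquisition can be consistent on every finite action set.

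## 1 INTRODUCTION

Bayesian versions of low-rank adaptation (Hu et al., 2022) restrict the posterior covariance to be diagonal, low-rank, layerwise or Kronecker-factored. Anonymous (2027) identified two errors of the diagonal restriction. It inflates the variance of an informed direction by a *support factor* $s$, the number of coordinates that the direction touches. It also collapses the variance of uninformed directions supported on those coordinates. In their experiments, large covariance errors barely moved any predictive score, and they left open whether covariance geometry matters for multi-round data acquisition.

That is the problem we study: *how many observations does a restriction on the covariance cost a learner who chooses its own data?*

A failure of one fitting procedure would not answer this, because another divergence or temperature might remove it. We therefore give the learner the exact posterior mean and let it choose any covariance in the family at every round. Whatever cost remains belongs to the family. We work with a linear-Gaussian likelihood and take the worst case over finite action sets and parameters in the unit ball.

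In this model the support factor reappears as an exponent. A diagonal Gaussian lands within angle $\varepsilon$ of a direction with support $s$ with probability at most of order $\varepsilon^{s-1}$. An action whose advantage is $\varepsilon$ can require $\varepsilon^{-2}$ such draws. The results are as follows.

1. We bound the minimax error of every scale-closed family, above and below, by one geometric quantity (Theorem 3.1). For families also closed under adding multiples of the identity, this quantity is an exponentiated variational gap, which determines the sample complexity up to logarithms in fixed dimension (Theorem 3.2).
2. We compute the sample-complexity exponent of the standard families (Theorem 3.4). For diagonal families with low-rank corrections we also determine the regret exponent (Theorem 3.5). Optimally tuned mean-field sampling has minimax regret $T^{m/(m+1)}$ up to a logarithm, and it needs exponentially many observations in $m$ to reach an error of order $1/m$ (Theorem 3.6).
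3. For rules that rank actions by predictive mean and variance, we prove a dichotomy. Consistency on all finite action sets is possible exactly when the closure of the family contains every rank-one covariance (Theorem 4.2).

Appendix A contains the proofs.

### 1.1 Related literature

Diagonal approximations are common in bandit practice (Chapelle & Li, 2011; Zhou et al., 2020). Riquelme et al. (2018) compare two of them, both centered at the exact mean, and ask which approximation errors harm decisions. Reason et al. (2026) report an experiment in which mean-field acquisition is worse than random acquisition. Static distortion of predictive variance is analyzed by Odgers et al. (2026) and Anonymous (2027).

With an inflated full covariance, linear Thompson sampling has regret of order $\sqrt T$ up to logarithms (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017). Gopalan (2027) attains the minimax dimension dependence with related samplers. The $\sqrt T$ endpoint of our results is therefore a known rate.

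The closest negative results concern particular approximations. Phan et al. (2019) construct approximations with small $\alpha$-divergence and linear regret, and Huang et al. (2024) do so for linear bandits. Hamidi & Bayati (2020) show that uninflated Thompson sampling with a mismatched prior or noise law can fail for exponentially many rounds, a failure that inflation removes. Our lower bounds hold for *every* adaptive choice within a family. We know of no earlier minimax classification of covariance families.

The upper bounds use the standard potential and confidence arguments of Abbasi-Yadkori et al. (2011). Comparing regret with information round by round follows Russo & Van Roy (2016) and, for general powers, Lattimore & György (2021).

### 1.2 Notations

The Euclidean norm is $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$. The semidefinite order is $\succeq$. Given a unit vector $v$, we write $z_v=v^\top z$ and $z_\perp=z-z_vv$. Positive constants $c,C$ may change between lines, and each theorem states what they depend on. The symbol $\asymp$ denotes bounds in both directions by such constants.

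## 2 MODEL, SAMPLERS, AND CONE MASS

Consider a linearized adapter with prior-whitened coordinates $z\in\mathbb R^p$. Suppose that the prompt sensitivities lie in the range of $U\in\mathbb R^{p\times m}$, where $U^\top U=I_m$ and $m\ge2$. Only $\theta=U^\top z$ is then observable, and an adapter covariance $S$ acts through $U^\top SU$. We work in $\mathbb R^m$.

Let $\mathcal X$ be a known finite subset of the unit ball, and let $\theta$ be unknown with $\|\theta\|\le1$. At round $t=1,\dots,T$ the learner plays $x_t\in\mathcal X$ and observes $y_t=\theta^\top x_t+\xi_t$, with independent $\xi_t\sim N(0,1)$. Under the prior $N(0,I)$ the exact posterior is $N(\mu_t,P_t^{-1})$, where

$$P_t=I+\sum_{i<t}x_ix_i^\top,\qquad \mu_t=P_t^{-1}\sum_{i<t}x_iy_i .$$

Throughout, $\Lambda=1+2m\log(1+T)$.

A *family* $\mathcal F$ is a nonempty set of positive semidefinite $m\times m$ matrices that is closed under nonnegative scaling. It is *damped* if $\Sigma+tI\in\mathcal F$ whenever $\Sigma\in\mathcal F$ and $t\ge0$.

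**Definition 2.1** (Sampler). At each round, an $\mathcal F$-sampler chooses $\Sigma_t\in\mathcal F$ as a possibly randomized function of $\mathcal X$, $T$ and the history. It draws $Z_t\sim N(0,\Sigma_t)$ and plays

$$x_t\in\arg\max_{x\in\mathcal X}(\mu_t+Z_t)^\top x,$$

breaking ties by a fixed order. After round $T$ it recommends an action $x_{\rm out}\in\mathcal X$ by any rule.

This covers reverse-KL fits, moment matching and Laplace approximations within $\mathcal F$, with any data-dependent temperature. Writing $x^\star$ for an optimal action, define

$$\mathrm{Err}_T(\mathcal F)=\sup_{\mathcal X}\inf_{\text{samplers}}\sup_{\theta}\ \mathbb E\,\theta^\top(x^\star-x_{\rm out}),$$

$$\mathrm{Reg}_T(\mathcal F)=\sup_{\mathcal X}\inf_{\text{samplers}}\sup_{\theta}\ \mathbb E\sum_{t\le T}\theta^\top(x^\star-x_t).$$

The sample complexity $T_{\mathcal F}(\varepsilon)$ is the least $T$ with $\mathrm{Err}_T(\mathcal F)\le\varepsilon$. Recommending a uniformly chosen past action shows that

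$$\mathrm{Reg}_T(\mathcal F)\ge T\,\mathrm{Err}_T(\mathcal F).\tag{1}$$

For a unit vector $v$ and $\alpha>0$, let $\mathcal C(v,\alpha)=\{z:z_v>0,\ \|z_\perp\|\le\alpha z_v\}$. The *cone mass* of the family is

$$h_v(\alpha)=\sup_{\Sigma\in\mathcal F}\ \Pr_{Z\sim N(0,\Sigma)}\{Z\in\mathcal C(v,\alpha)\},\qquad h(\alpha)=\inf_{\|v\|=1}h_v(\alpha).$$

It measures how accurately the family can aim a perturbation in its worst direction.

## 3 THE EXPLORATION COST OF A COVARIANCE FAMILY

Cone mass controls the minimax error with no further assumption on the family.

**Theorem 3.1** (Cone-mass law). *There are absolute constants $c\le1\le C$ such that the following hold for every family $\mathcal F$.*

*(i) For every $\alpha>0$ with $h(\alpha)>0$,*

$$\mathrm{Err}_T(\mathcal F)\le16\alpha\sqrt\Lambda+\frac{8\Lambda}{\sqrt{T\,h(\alpha)}}.$$

*(ii) If $0<w\le1/2$ and $Tw^2h(Cmw)<c$, then $\mathrm{Err}_T(\mathcal F)\ge cw$. An action set with $2m-1$ elements witnesses this bound.*

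The proof is in Appendices A.1 and A.2. The hard instance has one short action along $v$, and all other actions are orthogonal to $v$. Once the short action is underestimated, the sampler must aim almost exactly along $v$ to try it again, apart from a limited number of exceptions.

To connect cone mass with variational inference, let $\pi_{n,v}=N(0,(I+nvv^\top)^{-1})$ be the posterior with one informed direction. Define

$$G_v(n)=\inf_{\Sigma\in\mathcal F,\ \Sigma\succ0}\mathrm{KL}\big(N(0,\Sigma^{-1})\,\|\,\pi_{n,v}\big),\qquad G(n)=\sup_{\|v\|=1}G_v(n).$$

Here the members of $\mathcal F$ serve as *precisions*. Thus $G$ is the ELBO gap of the inverse family.

**Theorem 3.2** (Duality between exploration and inference). *Let $\mathcal F$ be damped. For every unit $v$ and $0<\alpha\le1$,*

$$h_v(\alpha)\asymp e^{-G_v(\alpha^{-2})}.\tag{2}$$

*For $0<\varepsilon\le\varepsilon_0$,*

$$c\,\varepsilon^{-2}e^{G(\varepsilon^{-2})}\ \le\ T_{\mathcal F}(\varepsilon)\ \le\ C\,\varepsilon^{-2}e^{G(\varepsilon^{-2})}\log^{(m+3)/2}(1/\varepsilon).\tag{3}$$

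*All constants, including $\varepsilon_0$, depend only on $m$.*

The proof is in Appendix A.3. The theorem reduces an adaptive learning problem to a static approximation problem with a single informed direction.

*Remark 3.3* (The support factor). The positive definite diagonal matrices are closed under inversion. For the diagonal family, if $v$ has $s$ nonzero coordinates,

$$G_v(n)=\tfrac12\sum_j\log(1+nv_j^2)-\tfrac12\log(1+n)=\tfrac{s-1}{2}\log n+O(1).$$

Hence $h_v(\alpha)\asymp\alpha^{s-1}$, with constants depending on $v$. This is the same $s$ that multiplies the predictive variance in Corollary 3.5 of Anonymous (2027).

### 3.1 EXPONENTS OF THE STANDARD FAMILIES

Fix $U$. For $0\le k\le m-1$, let

$$\mathcal D_k=\{U^\top DU-M\succeq0:\ D\succeq0\text{ diagonal},\ M\succeq0,\ \operatorname{rank}M\le k\}.$$

The family $\mathcal D_0$ is mean field. By the Woodbury identity, $\mathcal D_k$ contains the image of every adapter covariance whose precision is a positive diagonal matrix plus a positive semidefinite matrix of rank $k$ (Mishkin et al., 2018). This includes the rank-$k$ prior-complement covariances of Anonymous (2027) that contract the prior.

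For layerwise families, take $U=I$ and identify $\mathbb R^m$ with a direct sum of spaces of $\rho_l\times d_l$ matrices, where $\rho_l\le d_l$. Here $\rho_l$ plays the role of the adapter rank. The covariance is block-diagonal, and each block has one of the four types in Table 1, fixed in advance. The two Kronecker types correspond to matrix-normal posteriors (Louizos & Welling, 2016) and to diagonal scaling in a Kronecker eigenbasis (George et al., 2018).

| Family | Exponent $r$ |
|---|---|
| Mean field, $\mathcal D_0$ | $m$ |
| Mean field with a rank-$k$ precision correction, $\mathcal D_k$ | $m-k$ |
| Any family containing all rank-one covariances, such as diagonal plus rank one | $1$ |
| Layerwise | $\sum_l r_l$ |
| — diagonal block | $r_l=\rho_ld_l$ |
| — Kronecker block $A\otimes B$, with $A,B\succeq0$ | $r_l=\rho_l^2$ |
| — block that is diagonal in a freely chosen orthogonal basis $O_1\otimes O_2$ | $r_l=\rho_l$ |
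| — unrestricted block | $r_l=1$ |

Table 1: Exploration exponents. Up to logarithms, the sample complexity is $\varepsilon^{-(r+1)}$.

**Theorem 3.4** (Sharp exponents). *For each family in Table 1, $h(\alpha)\asymp\alpha^{r-1}$ on $(0,1]$, and*

$$c\,T^{-1/(r+1)}\le\mathrm{Err}_T(\mathcal F)\le C\Lambda\,T^{-1/(r+1)},$$

$$c\,T^{r/(r+1)}\le\mathrm{Reg}_T(\mathcal F)\le C\Lambda\,T^{(r+1)/(r+2)}.$$

*The constants depend only on the family.*

The proof is in Appendix A.4. The two regret exponents differ because a badly aimed perturbation may select a costly action. For the first three rows of the table, this extra cost can be avoided.

**Theorem 3.5** (Sharp regret). *If $\mathcal F$ contains all orthogonal projections of rank $r$, where $1\le r\le m$, then $\mathrm{Reg}_T(\mathcal F)\le C_r\Lambda T^{r/(r+1)}$. In particular, with constants depending only on $U$ and $k$,*

$$c\,T^{\frac{m-k}{m-k+1}}\le\mathrm{Reg}_T(\mathcal D_k)\le C\Lambda\,T^{\frac{m-k}{m-k+1}} .$$

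The proof is in Appendix A.5. Each additional rank of precision correction lowers $r$ by exactly one, and $\sqrt T$ regret requires $k=m-1$. The separation also holds with explicit dependence on the dimension (Appendix A.6).

**Theorem 3.6** (Exponential separation). *Let $U=I$, $m\ge8$ and $k\le m/2$. For an absolute constant $c$ and every $T\le e^m$,*

$$\mathrm{Err}_T(\mathcal D_k)\ge c/m,\qquad \mathrm{Reg}_T(\mathcal D_k)\ge cT/m.$$

*Every family containing all rank-one covariances satisfies $\mathrm{Err}_T\le12\Lambda/\sqrt T$.*

*Remark 3.7* (Which directions to represent). A low-rank precision correction reproduces a posterior with few informed directions exactly. Exploration poses the opposite problem, because a learner can end up informed about every direction except one. One adaptively chosen direction of *added* variance then does the work of $m-1$ directions of removed variance. This is the inversion in Theorem 3.2.

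*Remark 3.8* (Coordinates). The exponent of $\mathcal D_k$ does not depend on $U$, so no rotation fixed before the action set is known improves it. A basis that can be chosen afresh is more powerful. For $L$ layers of rank $\rho$ and width $d$, freely chosen Kronecker bases lower the mean-field exponent from $L\rho d$ to $L\rho$.

## 4 PREDICTION ERRORS AND ACQUISITION SCORES

The errors of the learner's mean predictions on its own data do not reveal these costs. The following standard bound is part of Lemma A.1.

**Proposition 4.1** (Prediction on the collected data). *For every rule of choosing actions,*

$$\mathbb E\sum_{t\le T}\{(\mu_t-\theta)^\top x_t\}^2\le2\Lambda .$$

Many acquisition methods use a score in place of a sample. An *index rule* over $\mathcal F$ chooses a nonzero $\Sigma_t\in\mathcal F$ from the history and plays a maximizer of $\psi_t(\mu_t^\top x,\ x^\top\Sigma_tx)$. The function $\psi_t$ is nondecreasing in its first argument and strictly increasing in its second. Examples are upper confidence bounds and mutual-information acquisition (Houlsby et al., 2011), whose score here is $\frac12\log(1+x^\top\Sigma_tx)$. The final recommendation is again arbitrary.

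**Theorem 4.2** (Dichotomy for index rules). *Let $\mathcal F\ne\{0\}$ be a family.*

*(i) If the closure of $\mathcal F$ contains every rank-one covariance, then mutual-information acquisition with suitable $\Sigma_t\in\mathcal F$ has expected error at most $4\Lambda/\sqrt T$ for all $\mathcal X$ and $\theta$.*

*(ii) Otherwise there are a set of $2m-1$ actions and a constant $c>0$ such that every index rule has worst-case expected error at least $c$, for every $T$. For mean field with $U=I$, one can take $c=1/4$.*

The proof is in Appendix A.7.

## 5 CONCLUDING REMARKS

In the linear-Gaussian model, the covariance family determines the exponent of the sample complexity even when the posterior mean is exact. For damped families the cost is an exponentiated variational gap. For mean field it is governed by the support factor of the static trace law.

The results are worst-case and do not describe typical action sets or Bayesian regret. The lower bounds apply to learners that explore through samples or index scores. Forced exploration avoids them, and an ordinary multi-armed algorithm handles our hard instances. The upper bounds select covariances using the exact $P_t$, so they describe what a family can achieve and give no guarantee for its ELBO optimizer or for memory use. Nonlinear likelihoods remain open, as does the exact regret exponent of general layerwise families within the interval of Theorem 3.4.

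## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

M. Abeille and A. Lazaric. Linear Thompson sampling revisited. In *AISTATS*, 2017.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. In *ICML*, 2013.

Anonymous. Predictive uncertainty geometry in low-rank language model adaptation. Under review at ICLR, 2027.

O. Chapelle and L. Li. An empirical evaluation of Thompson sampling. In *NeurIPS*, 2011.

T. George, C. Laurent, X. Bouthillier, N. Ballas, and P. Vincent. Fast approximate natural gradient descent in a Kronecker-factored eigenbasis. In *NeurIPS*, 2018.

A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. *arXiv:2612.40460*, 2027.

N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. *arXiv:2006.06790*, 2020.

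N. Houlsby, F. Huszár, Z. Ghahramani, and M. Lengyel. Bayesian active learning for classification and preference learning. *arXiv:1112.5745*, 2011.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

Z. Huang, H. Lam, and H. Zhang. Bayesian bandit algorithms with approximate inference in stochastic linear bandits. *arXiv:2406.14071*, 2024.

T. Lattimore and A. György. Mirror descent and the information ratio. In *COLT*, 2021.

C. Louizos and M. Welling. Structured and efficient variational deep learning with matrix Gaussian posteriors. In *ICML*, 2016.

A. Mishkin, F. Kunstner, D. Nielsen, M. Schmidt, and M. E. Khan. SLANG: Fast structured covariance approximations for Bayesian deep learning with natural gradient. In *NeurIPS*, 2018.

J. Odgers, B. Riegler, S. Swaroop, and V. Fortuin. Gaussian mean field variational inference can overestimate predictive variance. *arXiv:2606.25745*, 2026.

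M. Phan, Y. Abbasi-Yadkori, and J. Domke. Thompson sampling with approximate inference. *arXiv:1908.04970*, 2019.

J. Reason, V. Shirvaikar, M. van der Wilk, and C. Holmes. Measuring coherence in predictive models. *arXiv:2611.20325*, 2026.

C. Riquelme, G. Tucker, and J. Snoek. Deep Bayesian bandits showdown. In *ICLR*, 2018.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

D. Zhou, L. Li, and Q. Gu. Neural contextual bandits with UCB-based exploration. In *ICML*, 2020.

## A PROOFS OF THE THEORETICAL RESULTS

Write $\ell_t(x)=x^\top P_t^{-1}x$, $\bar\ell_t=\max_{x\in\mathcal X}\ell_t(x)$ and $V_t=\|\mu_t-\theta\|_{P_t}^2$. The sequence $\bar\ell_t$ is nonincreasing and at most one. The symbol $\mathbb E_t$ denotes expectation given the history before round $t$.

### A.1 Potentials and the upper bound in Theorem 3.1

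**Lemma A.1** (Standard potentials). *For every action rule, $\sum_{t\le T}\ell_t(x_t)\le\Lambda-1$, and $\mathbb EV_t\le\Lambda$ for $t\le T+1$. Proposition 4.1 holds. For $t\le T+1$, a maximizer of $\mu_t^\top x$ has expected suboptimality at most $2(\Lambda\,\mathbb E\bar\ell_t)^{1/2}$.*

*Proof.* Abbreviate $\ell_t=\ell_t(x_t)$. We have $\prod_t(1+\ell_t)=\det P_{T+1}\le(1+T)^m$, and $\ell\le2\log(1+\ell)$ on $[0,1]$. This gives the first claim.

Since $P_{t+1}(\mu_{t+1}-\theta)=P_t(\mu_t-\theta)+x_t\xi_t$, the Sherman–Morrison formula gives

$$\mathbb E_{\xi_t}V_{t+1}=V_t-\frac{\{(\mu_t-\theta)^\top x_t\}^2}{1+\ell_t}+\frac{\ell_t}{1+\ell_t}.$$

Summing, with $V_1\le1$ and $1+\ell_t\le2$, proves the next two claims. Finally, the suboptimality of a greedy action is at most $2\max_x|(\mu_t-\theta)^\top x|\le2(\bar\ell_tV_t)^{1/2}$. Apply Cauchy–Schwarz. □

Suppose that $\bar\ell_t>0$. Let $x^\circ$ attain it, and set $u_t=P_t^{-1}x^\circ/\|P_t^{-1}x^\circ\|$. Since $P_t\succeq I$, we have $u_t^\top x^\circ\ge\bar\ell_t^{1/2}$. Cauchy–Schwarz in the inner product defined by $P_t^{-1}$ gives

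$$|u_t^\top x|\ge\tfrac12u_t^\top x^\circ\quad\Longrightarrow\quad\ell_t(x)\ge\bar\ell_t/4.\tag{4}$$

*Proof of Theorem 3.1(i).* If $\bar\ell_t<64\alpha^2$, use $\Sigma_t=0$. Otherwise, take a member of $\mathcal F$ that gives $\mathcal C(u_t,\alpha)$ mass at least $h(\alpha)/2$. This cone lies in the interior of $\mathcal C(u_t,2\alpha)$. By Fatou's lemma, a sufficiently large integer multiple $\Sigma_t$ of that member satisfies

$$\Pr\{\mu_t+Z_t\in\mathcal C(u_t,2\alpha)\}\ge h(\alpha)/4 .$$

These choices can be made measurably because $u_t$ takes finitely many values.

On this event, $x_t$ maximizes $(u_t+e)^\top x$ for some $\|e\|\le2\alpha$. Hence $u_t^\top x_t\ge u_t^\top x^\circ-4\alpha\ge u_t^\top x^\circ/2$, and (4) applies. In either case,

$$\bar\ell_t\le64\alpha^2+16\,\mathbb E_t\ell_t(x_t)/h(\alpha).$$

Averaging over $t$ gives $\mathbb E\bar\ell_{T+1}\le64\alpha^2+16\Lambda/(Th(\alpha))$. Recommend a maximizer of $\mu_{T+1}^\top x$ and apply Lemma A.1. □

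### A.2 The lower bound in Theorem 3.1

Let $W$ be standard Brownian motion and define the absolute constant

$$c_0=\Pr\{W(t)+t\le1\text{ on }[0,3],\ \ W(t)+t\le-1\text{ on }[1,3]\}>0.$$

Set $\lambda=2w\sqrt{m/c_0}$ and $\alpha=\sqrt m(3w+8\lambda)$. Then $\alpha\le Cmw$ with $C=19/\sqrt{c_0}$. For $c\le c_0/4$, the hypothesis supplies a unit $v$ with $Th_v(\alpha)\le c_0/(4w^2)$. Choose an orthonormal basis $b_1,\dots,b_{m-1}$ of $v^\perp$ and let

$$\mathcal X=\{\pm b_1,\dots,\pm b_{m-1},\ wv\},\qquad\theta\in\{v,-v\}.\tag{5}$$

Write $|z|_\infty=\max_i|b_i^\top z|$. We work under $\theta=v$ until the last step.

**The posterior mean.** The matrix $P_t$ is diagonal in the basis $(b_1,\dots,b_{m-1},v)$. Generate the noise in advance, with one independent sequence for each basis vector, and change its sign when $-b_i$ is played. This does not alter the law of the interaction. After $n$ plays of $\pm b_i$, we have $b_i^\top\mu_t=S_{i,n}/(n+1)$, where $S_{i,n}$ is a standard Gaussian random walk. After $n$ plays of $wv$ with total reward $Y_n$, we have $v^\top\mu_t=wY_n/(1+nw^2)$.

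Call a round *corrective* if it plays some $\pm b_i$ with $|b_i^\top\mu_t|>\lambda$. With $g\sim N(0,1)$, the expected number of corrective rounds is at most

$$\sum_{i}\sum_{n\ge1}\Pr\{|S_{i,n}|>\lambda(n+1)\}\le m\sum_{n\ge1}\Pr\{g^2>\lambda^2n\}\le\frac m{\lambda^2}=\frac{c_0}{4w^2}.\tag{6}$$

**A reflection argument.** Call a round *pessimistic* if $v^\top\mu_t\le-1/4$. We claim that in such a round, given the history and $\Sigma_t$,

$$\Pr\{x_t=wv\}\le h_v(\alpha)+\Pr\{\text{round }t\text{ is corrective}\}.\tag{7}$$

Drop the time index, and put $\zeta=\mu+Z$ and $M=|\mu|_\infty$. If $wv$ is played, then $|\zeta|_\infty\le w\zeta_v$. In particular $\zeta_v\ge0$ and $Z_v\ge\zeta_v+1/4$. There are two cases.

If $M\le2\max\{|\zeta|_\infty,\lambda\}$, then

$$|Z|_\infty\le3|\zeta|_\infty+2\lambda\le(3w+8\lambda)Z_v.$$

Thus $Z\in\mathcal C(v,\alpha)$, which has probability at most $h_v(\alpha)$.

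Otherwise, consider the reflected sample $\zeta'=\mu-Z=2\mu-\zeta$. It satisfies $\zeta'_v<0$ and $|\zeta'|_\infty>3M/2$. It therefore selects some $\pm b_i$ with $|b_i^\top\zeta'|>3M/2$. For this index,

$$2|b_i^\top\mu|\ge|b_i^\top\zeta'|-|\zeta|_\infty>M>2\lambda.$$

So the draw $-Z$ would make the round corrective. Since $Z$ and $-Z$ have the same law, (7) follows.

Let $Q$ count the pessimistic rounds in which $wv$ is played, and let $N=\lceil w^{-2}\rceil$. Equations (6) and (7) give $\mathbb EQ\le c_0N/2$. Hence $\Pr\{Q\ge N\}\le c_0/2$.

**The short action is played too rarely.** The process $wY_n$ has the law of $W(nw^2)+nw^2$, and $1\le Nw^2\le5/4$. With probability at least $c_0$, therefore,

$$wY_n\le1\ \text{ for }0\le n\le2N,\qquad wY_n\le-1\ \text{ for }N\le n\le2N.$$

On this event, plays number $N+1,\dots,2N$ of $wv$ can occur only in pessimistic rounds, so $2N$ plays would force $Q\ge N$. Let $n_T$ be the total number of plays of $wv$. It follows that the event

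$$E=\{n_T<2N,\ wY_{n_T}\le1\}$$

has probability at least $c_0/2$.

**Change of measure.** The likelihood ratio of the full transcript under $-v$ against $v$ is $\exp(-2wY_{n_T})$. It is at least $e^{-2}$ on $E$. Consequently,

$$\Pr_v\{x_{\rm out}\ne wv\}+\Pr_{-v}\{x_{\rm out}=wv\}\ge e^{-2}\Pr_v(E)\ge\frac{c_0}{2e^2}.$$

Each mistake costs $w$. The theorem follows with $c=c_0/(4e^2)$. □

### A.3 Cone mass, determinants, and the variational gap

**Lemma A.2** (Normalization). *Let $0<\alpha\le1$, and suppose that $Z\sim N(0,\Sigma)$ lies in $\mathcal C(v,\alpha)$ with probability $q>0$. After multiplying $\Sigma$ by a positive scalar, there is a unit $y$ with $\|y-v\|\le\alpha$ and $\Sigma\succeq yy^\top$, and*

$$q\le\tfrac43\Pr\{|Z_v|\le2\sqrt m,\ \|Z_\perp\|\le2\alpha\sqrt m\}\le\frac{C_m\,\alpha^{m-1}}{\det(\Sigma+\alpha^2I)^{1/2}}.\tag{8}$$

*Proof.* Write $Z=\Sigma^{1/2}g$ with $g$ standard Gaussian, and put $\mathcal C=\mathcal C(v,\alpha)$. Rescaling does not change $q$. Since $\mathcal C\cup\{0\}$ is closed, we can rescale so that

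$$\max\{\|\Sigma^{1/2}a\|:\ \|a\|\le1,\ \Sigma^{1/2}a\in\mathcal C\cup\{0\}\}=1.$$

A maximizer gives a unit vector $y=\Sigma^{1/2}a\in\mathcal C$. It satisfies $yy^\top\preceq\Sigma$ and $\|y-v\|\le\alpha$. The normalization also gives $\|Z\|\le\|g\|$ whenever $Z\in\mathcal C$.

The event $Z\in\mathcal C$ depends only on the direction of $g$, so it is independent of $\|g\|$. Markov's inequality gives $\Pr\{\|g\|\le2\sqrt m\}\ge3/4$, and the first inequality follows.

For the second, add an independent $\alpha g'$ with $g'$ standard Gaussian. With conditional probability at least $3/4$, a point of the displayed cylinder stays in the cylinder dilated by two, whose volume is $C_m\alpha^{m-1}$. The density of $Z+\alpha g'$ is at most $\det(\Sigma+\alpha^2I)^{-1/2}$. □

*Proof of Theorem 3.2.* Put $A=\alpha^2I+vv^\top$ and $d_v(\alpha)=\inf\{\det\Sigma:\Sigma\in\mathcal F,\ \Sigma\succeq A\}$. We first prove

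$$h_v(\alpha)\asymp\alpha^{m-1}d_v(\alpha)^{-1/2}.\tag{9}$$

If $\Sigma\succeq A$, then $z^\top\Sigma^{-1}z\le5$ on the set $\{1\le z_v\le2,\ \|z_\perp\|\le\alpha\}$, which lies in $\mathcal C(v,\alpha)$. Integrating the density over this set gives the lower bound.

For the upper bound, normalize $\Sigma$ by Lemma A.2. Since $vv^\top\preceq2yy^\top+2\alpha^2I$, the matrix $3(\Sigma+\alpha^2I)$ dominates $A$. It belongs to $\mathcal F$ by damping. Thus $\det(\Sigma+\alpha^2I)\ge3^{-m}d_v(\alpha)$, and (8) completes the proof of (9).

Because $\mathcal F$ is closed under scaling,

$$2G_v(\alpha^{-2})=\inf_{\Sigma\in\mathcal F,\ \Sigma\succ0}\Big\{\operatorname{tr}(A\Sigma^{-1})-m+\log\frac{\det\Sigma}{\det A}\Big\}.$$

On each ray the minimum occurs at $\operatorname{tr}(A\Sigma^{-1})=m$. Hence $e^{2G_v(\alpha^{-2})}$ is the infimum of $\det\Sigma/\det A$ subject to $\operatorname{tr}(A\Sigma^{-1})\le m$. This constraint is implied by $\Sigma\succeq A$, and it implies $m\Sigma\succeq A$. So $e^{2G_v(\alpha^{-2})}\asymp d_v(\alpha)/\det A$. Since $\det A\asymp\alpha^{2m-2}$, equation (2) follows.

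The function $d_v$ is nondecreasing, and $d_v(\alpha)\le2^m$ because $2I\in\mathcal F$. Therefore (9) gives

$$h(\alpha)\ge c\alpha^{m-1},\qquad h(\kappa\alpha)\le C\kappa^{m-1}h(\alpha)\quad(1\le\kappa\le1/\alpha).\tag{10}$$

Apply Theorem 3.1(ii) with $w$ a sufficiently large constant multiple of $\varepsilon$. With (10), this yields $T_{\mathcal F}(\varepsilon)\ge c/(\varepsilon^2h(\varepsilon))$.

Conversely, take $\alpha=\varepsilon/(32\sqrt\Lambda)$ in Theorem 3.1(i). By (10), the error is at most $\varepsilon$ once

$$T\ge C\Lambda^{(m+3)/2}/(\varepsilon^2h(\varepsilon)).$$

Since $1/h(\varepsilon)\le C\varepsilon^{1-m}$, this condition holds for some $T$ of order $\log^{(m+3)/2}(1/\varepsilon)/(\varepsilon^2h(\varepsilon))$. Finally, (2) gives $1/h(\varepsilon)\asymp e^{G(\varepsilon^{-2})}$, which proves (3). □

### A.4 The exponents in Table 1

*Proof of Theorem 3.4.* A family containing all rank-one covariances has $h\equiv1/2$. We estimate $h$ for the remaining families and then deduce the rates.

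**Lower bound on $h$.** Every unit $v$ lies in a subspace of dimension at most $r$ whose orthogonal projection belongs to the family. For $\mathcal D_k$, any subspace of dimension $m-k$ containing $v$ works, since its projection is $I$ minus a projection of rank $k$.

For a layerwise family, take a direct sum over the blocks $v_l$ of $v$. The summand is:

- the whole space, for a diagonal block;
- the matrices whose rows lie in the row space of $v_l$, for a Kronecker block;
- the span of the $\rho_l$ rank-one terms of a singular value decomposition of $v_l$, for a free Kronecker basis;
- the span of $v_l$, for an unrestricted block.

A standard Gaussian on such a subspace gives $\mathcal C(v,\alpha)$ mass at least $c\alpha^{r-1}$ for $\alpha\le1$.

**Upper bound on $h$.** It suffices to find a unit $v$ and constants $\eta\in(0,1]$ and $c>0$ with the following property:

$(\ast)$ If $\Sigma\in\mathcal F$, $\Sigma\succeq yy^\top$ and $\|y-v\|\le\eta$, then some $r$ eigenvalues of $\Sigma$ have product at least $c$.

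Indeed, $(\ast)$ gives $\det(\Sigma+\alpha^2I)\ge c\alpha^{2(m-r)}$ in Lemma A.2. Thus $h_v(\alpha)\le C\alpha^{r-1}$ for $\alpha\le\eta$, and the same bound is trivial for $\alpha>\eta$. To check $(\ast)$ we use the elementary fact that $HH^\top\succeq yy^\top$ implies $y=Ha$ for some $\|a\|\le1$.

For $\mathcal D_k$, let $u_1,\dots,u_p\in\mathbb R^m$ be the rows of $U$. Their subsets span finitely many proper subspaces. Choose $v$ and $\eta>0$ so that $v$ is at distance at least $3\eta$ from all of them.

If $U^\top DU-M\succeq yy^\top$, then $y=U^\top D^{1/2}a$ with $\|a\|\le1$. Let $J=\{j:D_{jj}\ge\eta^2\}$. The indices outside $J$ contribute a vector of norm at most $\eta$ to $y$. So $v$ is within $2\eta$ of the span of $\{u_j:j\in J\}$, and these rows must span $\mathbb R^m$. Since there are finitely many such sets $J$,

$$U^\top DU\succeq\eta^2\sum_{j\in J}u_ju_j^\top\succeq cI.$$

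The kernel of $M$ has dimension at least $m-k$. Hence $U^\top DU-M$ has $m-k$ eigenvalues that are at least $c$.

For a layerwise family, choose $v$ so that every block has full row rank and no zero entry. Let $Y$ be a $\rho\times d$ block of $y$. For small $\eta$, both $\det(YY^\top)$ and all $|Y_{ij}|$ are bounded below. The corresponding block of $\Sigma$ dominates $\operatorname{vec}(Y)\operatorname{vec}(Y)^\top$. In each case it has $r_l$ eigenvalues whose product is bounded below.

- An unrestricted block has an eigenvalue of at least $\|Y\|_F^2$.
- A diagonal block has eigenvalues of at least $Y_{ij}^2$, one for each $(i,j)$.
- In a Kronecker basis, the eigenvalues dominate the squared entries of $Y'=O_1^\top YO_2$. By Cauchy–Binet, $\det(YY^\top)$ is the sum of the squared maximal minors of $Y'$. Some minor is therefore bounded away from zero, and so is some product of $\rho$ distinct entries in its expansion.
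- For a Kronecker block, $Y=A^{1/2}HB^{1/2}$ with $\|H\|_F\le1$. Let $a_i$ and $b_j$ be the eigenvalues of $A$ and $B$ in decreasing order. Then $\det(YY^\top)=\det A\,\det(HBH^\top)\le\prod_{i\le\rho}a_ib_i$. Consequently $\prod_{i,j\le\rho}a_ib_j\ge\det(YY^\top)^\rho$.

Multiplying over the blocks proves $(\ast)$.

**Rates.** Use Theorem 3.1 with $\alpha=T^{-1/(r+1)}$ and with $w$ a small constant multiple of $T^{-1/(r+1)}$. This gives both error bounds, and (1) gives the regret lower bound.

For the regret upper bound, run the sampler of Appendix A.1 for $T_0=\lceil T^{(r+1)/(r+2)}\rceil$ rounds, and then set $\Sigma_t=0$. Since $\bar\ell_t$ is nonincreasing, Lemma A.1 bounds the total regret by $2T_0+C\Lambda T\,T_0^{-1/(r+1)}$. □

### A.5 The sharp regret bound

*Proof of Theorem 3.5.* The family $\mathcal D_k$ contains all projections of rank $m-k$, and its lower bound is in Theorem 3.4. It remains to prove the first assertion. Constants in this proof depend only on $r$.

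Let $\beta=1+\{2\log T+m\log(1+T)\}^{1/2}$. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/T$ we have $\|\mu_t-\theta\|_{P_t}\le\beta$ for all $t\le T$. Put $R=2\beta$, so that $R^2\le8\Lambda$, and put $\Delta=\Lambda T^{-1/(r+1)}$. We may assume $\Delta\le1$, since the regret never exceeds $2T$.

**The sampler.** Fix a round and drop its index. Let $\omega(x)=\beta\sqrt{\ell(x)}$, and let $\hat x$ be the action played when $Z=0$. Let $x^\circ$ maximize $\mu^\top x+\omega(x)$, and set

$$\gamma=\mu^\top(x^\circ-\hat x)+\omega(x^\circ)\in[0,\omega(x^\circ)].$$

If $\gamma\le\Delta$, use $\Sigma=0$. Otherwise define $\delta=\beta P^{-1}x^\circ/\sqrt{\ell(x^\circ)}$ and $\sigma=\|\delta\|$. These satisfy

$$\delta^\top x^\circ=\omega(x^\circ),\qquad|\delta^\top x|\le\omega(x),\qquad\gamma\le\sigma\le\beta.$$

Let $\Pi$ project onto an $r$-dimensional subspace that contains $\delta$ and, if $r\ge2$, also $\mu$. Use $\Sigma=0$ or $\Sigma=\sigma^2\Pi$, each with probability $1/2$.

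**The one-round inequality.** Put $\mathcal I_t=\mathbb E_t\omega(x_t)^2$. We claim that whenever $\|\mu-\theta\|_P\le\beta$,

$$\mathbb E_t\,\theta^\top(x^\star-x_t)\le C\big(\Delta+R^{2r-2}\Delta^{-r}\mathcal I_t\big).\tag{11}$$

Lemma A.1 gives $\sum_t\mathbb E\mathcal I_t\le\beta^2\Lambda$. Summing (11) therefore bounds the regret by $2+C(T\Delta+\Lambda^{r+1}\Delta^{-r})\le CT\Delta$, as required.

To prove (11), write $\mathcal I=\mathcal I_t$ and $\kappa(x)=\mu^\top(\hat x-x)$. The confidence bound implies $\|\mu\|\le R$ and

$$\theta^\top(x^\star-x)\le\gamma+\kappa(x)+\omega(x).$$

Also $\mathbb E_t\omega(x_t)\le\sqrt{\mathcal I}\le\Delta+\mathcal I/\Delta$. This settles the case $\gamma\le\Delta$, where $\kappa(x_t)=0$.

Assume now that $\gamma>\Delta$, and let $X$ be the action selected by $Z\sim N(0,\sigma^2\Pi)$. We must bound $\gamma$ and $\mathbb E\kappa(X)$. By the definition of the sampler and the optimality of $X$,

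$$2\mathcal I=\omega(\hat x)^2+\mathbb E\omega(X)^2,\qquad\mathbb E\{\omega(X)+\omega(\hat x)\}^2\le4\mathcal I,\qquad\kappa(X)\le Z^\top(X-\hat x).\tag{12}$$

**Informative samples.** Suppose that $\mu+Z$ is a positive multiple of $\mu+\chi\delta+e$, with $\chi\ge1$ and $\|e\|\le\gamma/4$. Comparing $X$ with $x^\circ$ and using $\mu^\top X\le\mu^\top\hat x$ gives

$$\chi\,\delta^\top X\ge\gamma+(\chi-1)\omega(x^\circ)-\gamma/2\ge\chi\gamma/2.$$

Hence $\omega(X)\ge\gamma/2$. Call such a sample *informative*.

**The case $r=1$.** Here $Z=g\delta$ with $g\sim N(0,1)$, and the sample is informative when $g\ge1$. Thus $\mathcal I\ge c\gamma^2\ge c\gamma\Delta$. Moreover $\kappa(X)\le|g|\{\omega(X)+\omega(\hat x)\}$, so (12) gives $\mathbb E\kappa(X)\le2\sqrt{\mathcal I}$. This proves (11).

**The case $r\ge2$.** Write $\mu=a\delta+\varphi f$, where $\varphi\ge0$ and $f\perp\delta$ is a unit vector in the range of $\Pi$. Then $|a|\le R/\sigma$ and $\varphi\le R$. Extend $(\delta/\sigma,f)$ to an orthonormal basis of that range. In this basis, $Z=\sigma(g_1,\dots,g_r)$ with independent standard Gaussians $g_i$.

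Put $\tau=\gamma/(4\sigma\sqrt r)\le1$, and consider the event

$$g_1\ge3,\qquad-\tau\le g_2\le\varphi/R+\tau,\qquad|g_i|\le\tau\quad(i\ge3).$$

On this event, choose $\nu\in[0,\sigma/R]$ with $|g_2-\nu\varphi/\sigma|\le\tau$. Then

$$\mu+Z=(1+\nu)\mu+(g_1-\nu a)\delta+e,\qquad\|e\|\le\gamma/4.$$

Since $\nu\le1$ and $|\nu a|\le1$, dividing by $1+\nu$ shows that the sample is informative. Bounding the Gaussian densities of $g_2,\dots,g_r$ from below on $[-1,2]$ gives

$$\mathcal I\ge c\,\gamma^2\Big(\frac\varphi R+\frac\gamma\sigma\Big)\Big(\frac\gamma\sigma\Big)^{r-2}.\tag{13}$$

As $\gamma>\Delta$ and $\sigma\le R$, it follows that

$$\gamma+\varphi\le CR^{r-1}\Delta^{-r}\mathcal I.\tag{14}$$

If $\sigma^r\le\Delta$, then (12) and (13) give

$$\mathbb E\kappa(X)\le2\mathbb E\|Z\|\le2\sqrt r\,\sigma\le2\sqrt r\,\Delta/\sigma^{r-1}\le C\Delta^{-r}\mathcal I.$$

If $\sigma^r>\Delta$, the decomposition of $\mu$ gives $\kappa(X)\le2\varphi+(R/\sigma)\{\omega(X)+\omega(\hat x)\}$. Therefore

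$$\mathbb E\kappa(X)\le2\varphi+2R\Delta^{-1/r}\sqrt{\mathcal I}\le2\varphi+\Delta+R^2\Delta^{-1-2/r}\mathcal I.$$

Since $1+2/r\le r$ and $2\le2r-2$, combining either case with (14) proves (11). □

### A.6 Dependence on the dimension

*Proof of Theorem 3.6.* Let $v=m^{-1/2}(1,\dots,1)$ and $\alpha^2\le1/32$. Take $\Sigma=D-M$ with positive mass on $\mathcal C(v,\alpha)$, and normalize it by Lemma A.2. Then $y=D^{1/2}a$ with $\|a\|\le1$ and $\|y-v\|\le\alpha$.

At most $4m\alpha^2\le m/8$ indices have $|y_j|<1/(2\sqrt m)$. For any other index, $D_{jj}<1/32$ forces $a_j^2>8/m$, which can happen at most $m/8$ times. Hence at least $3m/4$ indices have $D_{jj}\ge1/32$.

Consider the vectors that are supported on these indices, lie in $\ker M$ and are orthogonal to $v$. They form a subspace of dimension $d\ge m/4-1\ge m/8$. The projection of $Z$ onto this subspace has covariance at least $I/32$ and norm at most $\|Z_\perp\|$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Thus

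$$\Pr\{\|Z_\perp\|\le2\alpha\sqrt m\}\le(128e\alpha^2m/d)^{d/2}\le(1024e\alpha^2)^{m/16},$$

provided that $1024e\alpha^2\le1$. By (8), $h(\alpha_0)\le e^{-m}$ for a sufficiently small absolute constant $\alpha_0$.

Now apply Theorem 3.1(ii) with $w=c'/m$ for a small absolute $c'$, and then apply (1). For the last assertion, use $h\equiv1/2$ and let $\alpha\to0$ in Theorem 3.1(i). □

### A.7 Index rules

*Proof of Theorem 4.2.* (i) The case $\mathcal X=\{0\}$ is trivial. Otherwise choose $\Sigma_t\in\mathcal F$ within operator-norm distance $(u_t^\top x^\circ)^2/4$ of $u_tu_t^\top$, with $u_t$ and $x^\circ$ as in Appendix A.1. A maximizer of $x^\top\Sigma_tx$ then has $(u_t^\top x)^2\ge(u_t^\top x^\circ)^2/2$. By (4), $\ell_t(x_t)\ge\bar\ell_t/4$ in every round. Hence $\bar\ell_{T+1}\le4\Lambda/T$, and Lemma A.1 gives the claim.

(ii) Choose a unit $v$ such that $vv^\top$ is outside the closure of $\mathcal F$, and use the instance (5). The trace-one members of the closure form a compact set. The function $\max_ib_i^\top\Sigma b_i$ is positive on this set, because it could vanish only at $vv^\top$. Let $\eta>0$ be its minimum, and choose $w>0$ with $w^2<\eta$.

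For every nonzero $\Sigma\in\mathcal F$, some pair $\pm b_i$ then has strictly larger variance than $wv$. One member of the pair has nonnegative predicted mean. The predicted mean of $wv$ is zero until that action is first played, so by induction it is never played. The transcript therefore has the same law under $v$ and $-v$, and one of these parameters gives expected error at least $w/2$.

For diagonal $\Sigma$, take $v=m^{-1/2}(1,\dots,1)$. Both $v^\top\Sigma v$ and the average of the numbers $b_i^\top\Sigma b_i$ equal $\operatorname{tr}\Sigma/m$. The same argument thus applies with $w=1/2$, which gives $c=1/4$. □
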